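# How steep can RED be? Asymptotically sharp conditions for full utilization in a TCP mean field model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reynier's universal stability condition for RED asks for a drop slope inversely proportional to the maximum TCP window $W_{max}$. One purpose of this condition is to avoid wasting bandwidth. We determine how far it can be relaxed before bandwidth is really lost. We use his nonlinear mean field equations, with one propagation delay $T$ and no queue averaging, in the limit where $Min_{th}/T$ is small. The loads considered leave RED a fixed margin below overflow, and the initial states belong to a regular class that contains the fixed points.

Write the slope as $\theta\,Min_{th}/T^2$. If $\theta<\theta_1\approx2.24$, the queue never empties, whatever $W_{max}$ is. If $\theta<\theta_2\approx2.56$ and windows are unlimited, it stops emptying after a finite time. Both constants are explicit, and examples show that neither can be increased. In particular, for $\theta>\theta_2$ there is a load at which bandwidth is lost forever, for all large $W_{max}$. For $\theta>4(1+T/Q_{max})$ we give an example where RED loses bandwidth and drop-tail does not.

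**Key-words:** TCP, AQM, RED, drop-tail, mean field, utilization.

## 1 Introduction

### 1.1 The RED tuning issue

A RED router [6] drops packets with a probability that grows linearly, with slope $\epsilon$, once the queuing delay exceeds a threshold $Min_{th}$. With a small slope the buffer overflows at moderate loads. With a large slope the queue oscillates, because sources react one round trip late.

The usual remedy is to choose a slope that makes the fixed point stable. However, an oscillation costs bandwidth only if it empties the queue. This article computes the slope at which that happens.

### 1.2 Previous works and motivation

Reynier [12] added a maximum window and an acknowledgement clock to the mean field model of [1, 11]. From an approximate linearization he obtained the load-independent stability condition

$$\epsilon<\frac{\alpha^2}{(T+Q_{max})W_{max}},\tag{1}$$

where $Q_{max}$ is the buffer size in seconds and $\alpha\approx1.310$ is the constant of the square root formula. This bound vanishes as $W_{max}$ grows.

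His simulations show only small oscillations somewhat above (1). He also remarks that an excessive drop probability would make RED worse than drop-tail. These observations leave open where the harmful slopes begin, and whether they depend on $W_{max}$ as (1) does. A linearization cannot answer this, since the question concerns the amplitude of the oscillations.

### 1.3 Outline

Section 2 recalls the model. Section 3 studies the window distribution. Section 4 bounds the oscillations and gives conditions for full utilization. Section 5 constructs the matching examples.

### 1.4 New results

Write

$$Q_{max}=\beta T,\qquad Min_{th}=\gamma T,\qquad \epsilon=\theta\,\frac{Min_{th}}{T^2},\tag{2}$$

so that the drop probability at the top of the buffer is $p_{max}=\theta\gamma(\beta-\gamma)$. All results hold for fixed $\beta,\theta>0$ and sufficiently small $\gamma$, for the loads and initial states of paragraph 2.3.

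The constants come from the function

$$u(g)=\frac g2-1+\frac{(2g-1)^{3/2}-2}{3g},\qquad g\ge2+\sqrt2.\tag{3}$$

With $r=\sqrt{2g-1}$, the derivative of $u(g)/g$ is $-(r^3-3r^2-3r-11)/(6g^3)$. So $u(g)/g$ has a unique maximum $c_*\approx0.6694$, attained at $g_*\approx9.72$. Set

$$\theta_1=\frac{3}{2c_*}\approx2.24,\qquad\theta_2=\frac{\alpha^2}{c_*}\approx2.56 .$$

Theorem 1 states that the link is always busy if $\theta<\theta_1$, for every $W_{max}$. This slope is larger than (1) by a factor of order $\gamma W_{max}$. Theorem 2 raises the constant to $\theta_2$ when $W_{max}=\infty$ and a transient is allowed.

The main result, theorem 3, shows that both constants are optimal. In particular no condition independent of $W_{max}$ and of the load can go beyond $\theta_2$. Theorem 4 shows that RED can be worse than drop-tail at slopes of the same order.

## 2 Model and equations

The equations are those of [12]. Bandwidths are counted per user, $C$ is the capacity per user, and $W=W_{max}\in(0,\infty]$.

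### 2.1 Window sizes

Let $A(t)$ be the speed at which windows advance and $\kappa(t)$ the loss indicator. Call $s=\int_0^tA$ the number of *rounds*. In this time scale, a window $X$ grows at unit speed until it reaches $W$, and it is halved at rate $\kappa X$. Its law $D(t)$ satisfies

$$\frac d{dt}\langle f,D\rangle=A\,\big\langle f'(w)1_{w<W}+\kappa w\,(f(w/2)-f(w)),\,D\big\rangle.\tag{4}$$

Let $F_n$ be the $n$-th moment of $D$, let $F=F_1$, and let $M$ be the mass at $W$. Then $M\le F/W$ and

$$F'=A\,(1-M-\kappa F_2/2).\tag{5}$$

### 2.2 Delay, queue and losses

Let $Q$ be the queuing delay and $B_i,B_o$ the bandwidths entering and leaving the queue. The feedback received at time $t$ concerns the packets that reached the router at time $\tau(t)$. The remaining equations are

$$t=\tau(t)+T+Q(\tau(t)),\qquad K=\epsilon(Q-Min_{th})_+,\qquad\kappa(t)=K(\tau(t)),\tag{6}$$

$$CQ'=(1-K)B_i-B_o,\qquad B_o=\begin{cases}C&\text{if }Q>0,\\ \min(C,B_i)&\text{if }Q=0,\end{cases}\tag{7}$$

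$$J(t)=\frac{B_o(t-T)}{1-\kappa(t)},\qquad A(t)=\frac{J(t)}{F(\tau(t))},\qquad B_i=J+F'.\tag{8}$$

Here $J$ is the rate of acknowledgements and loss notifications. Our solutions will stay below $Q_{max}$, so no tail drop occurs. The *utilization* of a solution is $\limsup_{t\to\infty}\frac1{Ct}\int_0^tB_o$.

### 2.3 Loads and initial states

A load is *admissible* if

$$p_{max}\,C^2(T+Q_{max})^2\ge3.\tag{9}$$

For $W=\infty$, the fixed point reaches the top of the buffer when the left side equals $\alpha^2(1-p_{max})^2$. In that case (9) covers the working range of RED up to a factor of about $1.32$ in the number of users.

Before time $0$ the queue has a constant value $Q_0\in(0,Q_{max})$, with drop probability $K_0$, and

$$B_o=C,\qquad B_i=\frac C{1-K_0},\qquad F=\frac{C(T+Q_0)}{1-K_0}.$$

The initial state is *admissible* if $D(0)$ has this mean, has a finite fourth moment, has a density at most $3/F$ on $[0,W)$, and satisfies

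$$K_0F_2\le2(1-M),\qquad F_2\le\tfrac43F^2,\qquad F_3\le3F^3.\tag{10}$$

An atom at $W$ is allowed. The state is *quiet* if it is admissible and $Q_0<Min_{th}$.

Quiet states exist whenever $W>CT$. If $F\le3W/4$, take the uniform law on $[2F/3,4F/3]$. Otherwise mix the uniform law on $[W/2,W]$ with an atom at $W$. Fixed points with $0<Q<Q_{max}$ are admissible, as we check in paragraph 3.1.

### 2.4 Conservation of packets

In all proofs we take $T=1$, so that $\epsilon=\theta\gamma$. Derivatives are understood almost everywhere.

Since $\tau(t)\le t-1$, the solution is built uniquely on successive unit intervals. The past gives $\kappa,J,A$. These give $D$ and $B_i$, and then (7) gives $Q$. The construction continues as long as $B_i$ is locally bounded away from $0$ and $\infty$, which makes $t+Q(t)$ increasing and locally bi-Lipschitz. Lemma 4 will guarantee this.

We have $B_o=C$ on $[t,t+Q(t))$. Hence (7) gives $\int_a^b(1-K)B_i=\int_{a+Q(a)}^{b+Q(b)}B_o$. Taking $b=\tau(t)$ and differentiating, then integrating (8), we obtain

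$$J=B_i(\tau)\,\tau',\qquad F(t)=\int_{\tau(t)}^tB_i.\tag{11}$$

Define

$$x=F-C(1+\gamma),\quad y=C(Q-\gamma),\quad U(t)=\int_{t-1}^t(C-B_o),\quad L(t)=\int_{\tau(t)}^tKB_i .$$

Thus $y$ is the number of packets per user above the threshold, and $K=\epsilon y_+/C$. The quantity $U$ is the capacity recently left unused, and $L$ counts losses not yet notified. By (7), $\int_{\tau(t)}^t(1-K)B_i=CQ(t)+\int_{t-1}^tB_o$. So (11) becomes

$$x=y-U+L.\tag{12}$$

## 3 Window distribution

By (5), the windows act on the queue through $F_2$ and $M$. This section controls both without closing the moment equations.

### 3.1 Moments

**Lemma 1.** *For an admissible initial state, if $F\le\bar F$ on $[0,t]$, then $F_2\le\frac43\bar F^2$ and $F_3\le3\bar F^3$ on $[0,t]$.*

*Proof.* With $c_n=1-2^{-n}$, equation (4) gives
$$F_n'=A\big(nE[X^{n-1}1_{X<W}]-c_n\kappa F_{n+1}\big).$$
The expectation is at most $(1-M)F_{n-1}$, and $F_{n+1}/F_n\ge F_2/F$ by log-convexity of moments. Combining with (5) cancels the loss terms:

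$$\Big(\log\frac{F_n}{F^{2c_n}}\Big)'\le A(1-M)\Big(\frac{nF_{n-1}}{F_n}-\frac{2c_n}F\Big).\tag{13}$$

So $F_2/F^{3/2}$ cannot increase while $F_2\ge\frac43F^2$. It therefore never exceeds $\frac43\bar F^{1/2}$.

Likewise $F_3/F^{7/4}$ cannot increase while $F_3\ge\frac{12}7FF_2$. By the previous bound, this inequality holds whenever $F_3/F^{7/4}\ge3\bar F^{5/4}$. ∎

At a fixed point the left side of (13) vanishes, so $F_2\le\frac43F^2$ and $F_3\le\frac{16}7F^3$. Moreover $KF_2=2(1-M)$, and the density equals $K\int_w^{2w}v\,D(dv)\le KF\le2/F$. Fixed points are thus admissible.

### 3.2 The mass at the maximum window

**Lemma 2.** *Suppose that the initial state is admissible, $W<\infty$ and $\kappa W\le\lambda$. During any $\ell$ rounds, $M$ changes by at most $\ell\,\big(3/F(0)+2\lambda(1+\lambda W)\big)$.*

*Proof.* The decrease is at most $\lambda\ell$. The increase after round $s$ is at most $P(W-\ell\le X_s<W)$. Windows that have never been halved contribute at most $3\ell/F(0)$ to this probability.

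Let $S_1<S_2<\dots$ be the halving times and $S_0=0$. Suppose that the last halving before $s$ is $S_{n+1}$ and that $X_s<W$. Then $S_{n+1}\ge s-W$ and
$$X_s=\tfrac12\min(W,\,X_{S_n}+S_{n+1}-S_n)+s-S_{n+1}.$$
The right side decreases in $S_{n+1}$ at speed at least $1/2$. Given the path up to $S_n$, the time $S_{n+1}$ must therefore fall in a subinterval of $[s-W,s]$ of length at most $2\ell$. The probability of this is at most $2\ell\lambda\,P(S_n\le s,\ S_{n+1}\ge s-W)$.

The sum over $n$ of these last probabilities is at most one plus the mean number of halvings in $[s-W,s]$, hence at most $1+\lambda W$. ∎

### 3.3 The fixed point under a constant mean

For $W=\infty$ and constant $\kappa>0$, equation (4) has a stationary law with all moments finite and mean $\alpha/\sqrt\kappa$ [1, 5]. Let $\pi$ be the one with mean $1$. Its loss rate is $\alpha^2$, and its second moment is $2/\alpha^2$ by (5). In particular $\alpha^2\le2$.

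An oscillating RED queue will keep the mean window nearly constant, but not the loss rate. The next lemma shows that a constant mean is enough to determine the distribution.

**Lemma 3.** *Let $(\mu_t)_{t\in\mathbb R}$ be probability laws on $[0,\infty)$ with mean $1$ and uniformly bounded third moments. Suppose that they satisfy (4) for all Lipschitz $C^1$ functions, with $A=1$, $W=\infty$ and $\kappa=k(t):=2/\langle w^2,\mu_t\rangle$. Then $\mu_t=\pi$ for all $t$.*

*Proof.* Note that $k\le2$ and $\inf k>0$.

*Step 1: the equation.* Let $X$ have law $\mu_t$ and put $\Phi(t,w)=E(X-w)_+$. By (4), $\Phi$ is Lipschitz and $\Phi_t+\Phi_w=-k\,\mathcal H\Phi$, where
$$\mathcal H\Phi=E\big[X\big((X-w)_+-(\tfrac X2-w)_+\big)\big]=w\big(\Phi(w)-\Phi(2w)\big)+\int_w^{2w}\Phi+\int_w^\infty\Phi .$$
Let $\Phi^\pi$ correspond to $\pi$, and let $S(w)=\pi((w,\infty))$. Stationarity means $\alpha^2\mathcal H\Phi^\pi=S$. Put $\varphi=\Phi-\Phi^\pi$ and $I=\int_0^\infty\varphi=1/k-1/\alpha^2$. Then

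$$\varphi_t+\varphi_w=-k\,(\mathcal H\varphi-IS).\tag{14}$$

*Step 2: the endpoints.* The moment bound gives $\varphi=O(w^{-2})$ at infinity. Since $kE X^2=2$,
$$1-k\mathcal H\Phi=kE\big[X\big((w-\tfrac X2)_+-(w-X)_+\big)\big]\le kw^2/2\le w^2 .$$
The function $\Psi=\Phi-1+w$ is nonnegative, vanishes at $w=0$, and satisfies $\Psi_t+\Psi_w\le w^2$. Integration along characteristics gives $\Psi\le w^3/3$. The same bounds hold for $\pi$, so
$$|\varphi|\le w^3/3,\qquad 1-S\le\min(1,w^2).$$
All integrals below therefore converge, uniformly in $t$.

*Step 3: two quadratic forms.* We claim that

$$\int\varphi\,\mathcal H\varphi\ge0.45\int w\varphi^2+\frac{I^2}2,\qquad\int\frac{\varphi}{w^2}(\mathcal H\varphi-I)\ge-\frac2{65}\int\frac{\varphi^2}w.\tag{15}$$

In the first integral, the last term of $\mathcal H$ contributes $I^2/2$. For the other terms, apply Plancherel's theorem to $v\mapsto e^v\varphi(e^v)$. The real part of the multiplier is
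$$1-\tfrac12\cos(\nu\ln2)+\frac{\sin(\nu\ln2)}\nu .$$
It is at least $1/2$ when $|\nu|\ln2\le3.14$. Otherwise it is at least $1-\sqrt{1/4+(\ln2/3.14)^2}>0.45$.

For the second integral, write
$$\frac{\mathcal H\varphi-I}w=\varphi(w)-\varphi(2w)+\frac1w\int_0^{2w}\varphi-\frac2w\int_0^w\varphi .$$
On $L^2(dw/w)$ this operator has multiplier $(2^{i\nu}-1)\frac{1-i\nu}{1+i\nu}$. Its real part is the even function
$$\cos(\nu\ln2-2\arctan\nu)-\cos(2\arctan\nu).$$
For $0\le\nu\le8$, concavity gives $\nu\ln2\le4\arctan\nu$, so this function is nonnegative. For $\nu\ge8$ it is at least $-2/(1+\nu^2)\ge-2/65$. This proves (15).

*Step 4: the energy.* Let $\mathcal E=\frac12\int\big(1+\frac1{3w^2}\big)\varphi^2$. The transport term in (14) contributes $-\frac13\int\varphi^2/w^3$ to $\mathcal E'$. Using (15) and $k\le2$,
$$\mathcal E'\le-k\Big(\int d\,\varphi^2+\frac{I^2}2+I\int\psi\varphi\Big),$$
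where
$$d(w)=0.45w+\frac1{6w^3}-\frac2{195w},\qquad\psi=\frac{1-S}{3w^2}-S .$$
Since $\int S=1$, step 2 gives $\int\psi^2\le1+\frac19\cdot\frac43=\frac{31}{27}$. Hence
$$\frac{I^2}2+I\int\psi\varphi\ge-\frac12\Big(\int\psi\varphi\Big)^2\ge-\frac{31}{54}\int\varphi^2.$$
From $2/w\le w+w^{-3}$ and $3w+w^{-3}\ge4$,
$$d\ge0.44w+0.16w^{-3}\ge0.58+0.005\,(w+w^{-3}).$$
Now $0.58>31/54$ and $w+w^{-3}\ge1+1/(3w^2)$, so $\mathcal E'\le-k\mathcal E/100$. Since $\mathcal E$ is bounded on all of $\mathbb R$, it vanishes. ∎

## 4 Oscillation analysis

Fix $\beta$ and $\theta$. The lemmas below concern an arbitrary sequence of systems with $\gamma\to0$, each with its own $W$, admissible load and admissible initial state. We omit the index and pass to subsequences freely. By (9), $C\to\infty$. All $O$ and $o$ estimates are uniform in time.

### 4.1 A priori bounds

If $C\gamma\ge5/4$, set $t_*=\infty$. Otherwise let $t_*$ be the first time the queue is empty, or $\infty$ if there is none.

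**Lemma 4.** *For $\gamma$ small the solution exists up to $t_*$, with $Q<\beta$ and $B_i\ge J/2$. Up to that time:*

1. *if $y(t)\ge0$, then $Q>0$ on $[t-1,t]$, so that $U(t)=0$ and $x(t)\ge y(t)$;*
2. *$y\le O(1+1/(\epsilon C))$, $CK=o(1)$ and $L=o(1)$;*
3. *$x\ge-O(1+\epsilon C)$ and $F=O(C)$;*
4. *$A\le1+o(1)$, $y'\le1+o(1)$ and $B_i\le C(1+o(1))$.*

*Proof.* Put $\eta=1/(30(1+\beta)^2)$. Consider the maximal interval before $t_*$ on which
$$0.9\,C<F<2(1+\beta)C,\qquad Q<\beta,\qquad CK<\eta.$$
These inequalities hold initially, because $K_0F(0)^2\le2$. We show that they remain true with room to spare.

By lemma 1, $\kappa F_2/(2F(\tau))<1/2$, so $B_i\ge J/2$. Since $B_o\ge\min(C,B_i)$, this bounds $B_i$ below on bounded intervals. Also $J\le C+2\eta$ and $A\le9/8$. Where $Q>0$ we thus have
$$y'=(1-K)(J+F')-C\le2\eta+9/8<6/5.$$
Statement 1 follows if $C\gamma\ge5/4$. In the other case it holds by the definition of $t_*$.

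Let $c=\frac65(1+\beta)$, so that $y(\tau(t))\ge y(t)-c$. Define
$$Z(Q)=\epsilon\,(Q-\gamma-c/C)\,C^2(1+Q)^2 .$$
Suppose that $Z(Q(t))\ge5/2$. Then $y(t)>0$, and statement 1 gives $F\ge C(1+Q)$ and $A\ge1/(2(1+\beta))$. Hence $\kappa F_2\ge Z\ge5/2$, and by (5),
$$y'\le2\eta-\frac{1-K}{8(1+\beta)}<0 .$$
The function $Z$ is increasing where it is positive, and $Z(Q_0)\le2$. So $Z(Q)\le5/2$ throughout.

By (9), $Z(\beta)\ge3-o(1)$, so $Q$ stays away from $\beta$. The bound on $Z$ also gives $y\le c+5/(2\epsilon C)$. Therefore $CK=\epsilon y_+=o(1)$ and $L\le F\sup K=o(1)$. By (12), $F\le C(1+\beta)+o(1)$.

The mean window can decrease at $t$ only if $\kappa(t)>0$, and then $x(\tau(t))\ge0$. Its rate of decrease is $O(C^2\kappa)=O(1+\epsilon C)$. Since $x(0)\ge-C\gamma=-\epsilon C/\theta$, statement 3 follows, and $F\ge C(1-o(1))$.

The interval thus extends to $t_*$. Finally, $J\le C+o(1)$ and $F\ge C(1-o(1))$ give statement 4. ∎

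By (12) and statements 1 and 2,

$$y_+=x_++o(1).\tag{16}$$

Suppose now that $\epsilon C$ is bounded away from $0$, and put $\rho=F_2/C^2$. Then $y\le O(1)$, and (12) gives $U=o(C)$. With lemma 1 and the equation for $F_2'$ we obtain

$$\begin{gathered}F=C(1+o(1)),\qquad t-\tau(t)=1+o(1),\qquad\int_t^{t+1}|A-1|=o(1),\\ 1-o(1)\le\rho\le\tfrac43+o(1),\qquad\rho'=o(1).\end{gathered}\tag{17}$$

**Lemma 5.** *If $C\gamma\ge5/4$, $W/C\to\infty$ and $t_0/C\to\infty$, then $\rho(t_0)\to2/\alpha^2$.*

*Proof.* Let $\mu_\sigma$ be the law of $X/C$ at round $s(t_0)+C\sigma$, and let $m_n$ be its moments. By (17), the range of $\sigma$ exhausts $\mathbb R$. We have $m_1=1+o(1)$, $m_3=O(1)$ and $M=o(1)$.

Put $d\Theta=C^2\kappa\,d\sigma$. For a Lipschitz $C^1$ function $f$, equation (4) reads
$$d\langle f,\mu\rangle=\big(\langle f',\mu\rangle+o(1)\big)\,d\sigma+\big\langle w(f(w/2)-f(w)),\mu\big\rangle\,d\Theta .$$
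For $f(w)=w$ this is $\frac12m_2\,d\Theta=(1-M)\,d\sigma-dm_1$. So on an interval of length $\Delta$, the increment of $\Theta$ is $O(\Delta)+o(1)$. The same then holds for the increment of $\langle f,\mu\rangle$, uniformly over $1$-Lipschitz $f$.

By the Arzelà–Ascoli argument, a subsequence of $(\Theta,\mu)$ converges locally uniformly to a continuous limit, with $\mu$ converging in the Wasserstein distance. The bound on $m_3$ gives convergence of the integrals of continuous functions of quadratic growth. We may therefore pass to the limit in the equation. The limit has $m_1=1$ and $d\Theta=(2/m_2)\,d\sigma$, so it equals $\pi$ by lemma 3. ∎

### 4.2 A differential equation with time delay

When $\epsilon C$ is of order one, the oscillations are described by

$$\xi'(t)=a-g\,\xi_+(t-1),\qquad0\le a\le1,\quad g>0.\tag{18}$$

A *trajectory* is a continuous function on $\mathbb R$, bounded on $(-\infty,0]$, of one of two kinds. Either it solves (18) everywhere, or it equals a constant $\xi_0\le a/g$ until some time and solves (18) afterwards.

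**Lemma 6.** *Let $\epsilon C\to b\in(0,\infty)$ and $0\le t_0\le t_*$. Along a subsequence, $x(t_0+\cdot)$, considered up to time $t_*$, converges locally uniformly to a trajectory with $a=\lim(1-M(t_0))$ and $g=\frac b2\lim\rho(t_0)$.*

*Proof.* By lemma 4, $x$ is bounded and uniformly Lipschitz. By (5) and (16),
$$x'=A\big(1-M-\tfrac12\epsilon C\rho\,x_+(\tau)+o(1)\big).$$
If $W/C\to\infty$, then $M\to0$. If $W=O(C)$, lemma 2 applies with $\lambda=O(1/C)$. In both cases $M$ varies by $o(1)$ on bounded intervals. With (17), we can pass to the limit in the integrated equation.

If $t_0$ stays bounded, the limit has a constant past, and the first inequality in (10) gives $\xi_0\le a/g$. If $t_*-t_0$ stays bounded, we continue the limit by (18). ∎

**Lemma 7.** *If a trajectory has $\xi(0)=0$, then $\xi\ge-c_*g$ on $[0,\infty)$. If $g\le3$, then also $\xi\ge-(g-1)_+$ there.*

*Proof.* If $a=0$, then $\xi$ is nonincreasing. A positive value is incompatible with either kind of past, so $\xi$ is constant. If $a>0$, we divide by $a$ and assume $a=1$. Put $z=\xi-1/g$. Then $z'\le1$ everywhere, and (18) reads $z'(t)=\min(1,-gz(t-1))$.

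*Step 1: the height.* Let $h=\int_0^1\min(1,gr)\,dr$. If $z(t)=0$, then $z(t-r)\ge-r$ for $r\geq 0$, and so $z(t+1)\le h$.

From a point where $z'>0$, the function $z$ either stays negative forever or increases until one unit after one of its zeros. Hence $z\le h$ wherever $z'>0$. A value above $h$ would then force $z>h$ and $z'\le-gh$ throughout the past, which is impossible. So $z\le h$ and $z'\ge-gh$.

From a point where $z'<0$, the function $z$ either stays positive forever or decreases until a time $t+1$, where $t$ is a zero of $z$ reached from above. It suffices to bound $-\xi(t+1)$ for such $t$. If the past is constant, $z$ cannot decrease during the first unit of time after it. So in all cases (18) holds on $[t-1,\infty)$.

*Step 2: $g\le2+\sqrt2$.* We have $z(t-r)\le h\min(1,gr)$, hence $-\xi(t+1)\le gh^2-1/g$. For $g\le1$ we have $h=g/2$, and this bound is negative. For $1\le g\le2+\sqrt2$ we have $h=1-1/(2g)$, and the bound is
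$$g-1-\frac3{4g}\le\min(g-1,\ 0.65g).$$

*Step 3: $g\ge2+\sqrt2$.* Put $v(r)=\xi_+(t-1-r)$. For $0\le\sigma\le1$,

$$\xi(t-\sigma)=\frac1g-\sigma+g\int_0^\sigma v.\tag{19}$$

Choose $\zeta\ge0$ with $\int_0^1(\zeta-r)_+\,dr=\int_0^1v$. Since $v'\ge-1$, once $v(r)\ge(\zeta-r)_+$ holds it continues to hold for larger $r$. Consequently
$$v(0)\le\zeta,\qquad\int_0^\sigma v\le\int_0^\sigma(\zeta-r)_+\,dr\quad(0\le\sigma\le1).$$
Taking $\sigma=1$ in (19) gives
$$g\int_0^1(\zeta-r)_+\,dr-\zeta-1+\frac1g\le0.$$
The left side is convex in $\zeta$ and negative at $0$. It vanishes at $s_g=(1+\sqrt{2g-1})/g\le1$. Therefore $\zeta\le s_g$, and
$$\xi(t-\sigma)\le\frac1g-\sigma+g\int_0^\sigma(s_g-r)_+\,dr .$$
This upper bound is concave in $\sigma$, with endpoint values $1/g$ and $s_g$. It is thus positive, and it also bounds $\xi_+(t-\sigma)$. Integrating (18) over $[t,t+1]$,
$$-\xi(t+1)\le-\frac1g-\frac g2+g^2\Big(\frac{s_g^2}2-\frac{s_g^3}6\Big)=u(g)\le c_*g.\qquad∎$$

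### 4.3 Conditions for full utilization

A *drain* is an interval $[t_0,t_1]\subset[0,t_*]$ with $y(t_0)=0$, $y\le0$ on $[t_0,t_1]$ and $Q(t_1)=0$. From a quiet state, $Q$ is nondecreasing until it reaches the threshold. So for every admissible state, the first time the queue empties is the end of a drain.

**Lemma 8.** *Suppose that each system of the sequence has a drain, that $\epsilon C\to b\in[0,\infty]$ and that $\rho(t_0)\to\rho_0$. Then $b>0$ and $\theta c_*\rho_0\ge2$. If $\theta<\theta_2$, then moreover $\lim C\gamma=b/\theta>5/4$.*

*Proof.* No packet is dropped during the drain, so $L(t_1)\le L(t_0)=x(t_0)$. Also $\kappa=0$ on $[t_0+1+\gamma,t_1]$. By (12), then (5) and (11),

$$C\gamma\le F(t_0)-F(t_1)\le L(t_0)\,\sup\frac{F_2}{2F(\tau)},\tag{20}$$

where the supremum is over $[t_0,\min(t_1,t_0+2)]$.

*Case $b=0$.* Here $t_1=t_*$, so the link has been busy until $t_1$. Therefore
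$$y'\ge-\epsilon y_+-O(\epsilon C)\,y_+(\tau).$$
Let $Y_j$ be the maximum of $y_+$ on $[t_0-j(1+\beta),t_0]$. Integrating backwards from $y(t_0)=0$ gives $Y_j=O(\epsilon C)Y_{j+1}$ for $j=1,2$. Since $Y_3=O(1/(\epsilon C))$, we get $Y_1=o(1)$ and $L(t_0)=o(\epsilon)$. Then (20) gives $C\gamma=o(\epsilon C)$, which contradicts $\epsilon=\theta\gamma$.

*Case $0<b<\infty$.* The function $F$ is nondecreasing on $[t_0+2,t_1]$. So the first inequality of (20), with lemmas 6 and 7, gives $b/\theta\le c_*g$, where $g=b\rho_0/2$. This is the first claim.

Suppose that $\theta<\theta_2$ and $b/\theta\le5/4$. Then $g\le2b/3\le1.74\,b/\theta<3$. Lemma 7 gives $b/\theta\le(g-1)_+$, hence $0.74\,b/\theta\ge1$. This is a contradiction.

*Case $b=\infty$.* Put $\tau_0=\tau(t_0)$. We first show that $y_+(\tau_0)=o(1)$. If $\tau_0<0$, this follows from $K_0\le2/C^2$. Otherwise (5), (11) and (17) give
$$-O(1)\le x(t_0)-x(\tau_0)\le O(1)-\tfrac13CL(\tau_0).$$
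Thus $L(\tau_0)=O(1/C)=o(\epsilon)$.

Suppose that $y(\tau_0)\ge\delta$ for a fixed $\delta\in(0,1)$. Then $y\ge\delta/2$ on $[\tau_0-\delta/4,\tau_0]$, and by (7) at least $C\delta/4-O(1)$ packets arrive in this interval. Hence $L(\tau_0)\ge(1-o(1))\epsilon\delta^2/8$, a contradiction.

Since $y'\le1+o(1)$, it follows that $\int_{\tau_0}^{t_0}y_+\le\frac12+o(1)$. So $L(t_0)\le(\frac12+o(1))\epsilon$. By (17) and (20), $\theta\rho_0\ge4$. This suffices because $c_*>1/2$. ∎

**Theorem 1.** *Fix $\beta>0$ and $0<\theta<\theta_1$, and tune RED by (2). There is $\gamma_0>0$ such that, for $\gamma<\gamma_0$, every $W_{max}\in(0,\infty]$, every admissible load and every admissible initial state, the solution exists for all time and $0<Q<Q_{max}$.*

*Proof.* Otherwise lemma 4 yields a sequence of systems with drains and $\gamma\to0$. Lemma 8 gives $b>0$, so $\rho_0\le4/3$ by (17). It then gives $\theta\ge3/(2c_*)=\theta_1$. ∎

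**Theorem 2.** *Fix $\beta>0$ and $0<\theta<\theta_2$, tune RED by (2), and let $W_{max}=\infty$. There is $\gamma_0>0$ such that, for $\gamma<\gamma_0$, every admissible load and every admissible initial state, the solution exists for all time, never overflows, and has $Q>0$ from some time on.*

*Proof.* For $\gamma$ small, lemma 8 excludes drains when $C\gamma<5/4$. So suppose that $C\gamma\ge5/4$.

There are arbitrarily late times at which $y\ge0$. Otherwise $F'=A$ eventually, and $F$ would be unbounded by (17). If the queue empties at arbitrarily late times, there are therefore drains that begin arbitrarily late.

Along a sequence of counterexamples we can then choose drains with $t_0/C\to\infty$. Lemma 5 gives $\rho_0=2/\alpha^2$, and lemma 8 gives $\theta\ge\theta_2$. ∎

## 5 Examples

### 5.1 Sustained oscillations

Take $a=1$ and $g\ge5$ in (18), with $\xi\le0$ on $[-1,0]$ and $\xi(0)=0$. Then
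$$\xi(r)=r,\qquad\xi(1+r)=1+r-gr^2/2\qquad(0\le r\le1).$$
This solution crosses $1/g$ downwards at $t=1+s_g$, where the function $v$ in the proof of lemma 7 is exactly $(s_g-r)_+$. So it decreases from $\xi(2)=2-g/2<0$ to $\xi(2+s_g)=-u(g)$. It then increases, with slope $1$ from time $3$ until it reaches the value $1$.

By (3), $u(g)>g/2$ for $g\ge4$. Hence $\xi<0$ on $[2,4]$, and $\xi$ returns to $1$ between times $4$ and $4+u(g)$. For $0<a\le1$ the solution is multiplied by $a$.

We show that the full system repeats this excursion forever, including when the queue empties. Call $t$ a *restart* if $y(t)=0$ and $y\le0$ on $[\tau(t),t]$.

**Lemma 9.** *Suppose that $\epsilon C=b\ge\max(10,5\theta/4)$ is fixed, that $\liminf W/C>1$ and that the initial state is quiet. For $\gamma$ small there is a restart, and each restart $t$ is followed by another in $[t+4,t+b+6]$. Uniformly over restarts,*

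$$\int_{t+1}^{t+3}(C-B_o)\ \ge\ (1-M(t))\,u\Big(\frac{b\rho(t)}2\Big)-\frac b\theta-o(1).\tag{21}$$

*Proof.* Since $C\gamma=b/\theta\ge5/4$, the solution is global. If $y$ stayed negative, no window would be halved and $F$ would tend to $W$, contrary to (17). The first zero of $y$ is a restart.

Apply lemma 6 at any sequence of restarts $t$. We have $a>0$ because $M\le F/W$, and $5\le g\le2b/3$ by (17). By (16), the limit is the solution just described.

So $x<0$ on $[t+2,t+4]$ for $\gamma$ small, and $y<0$ there by statement 1 of lemma 4. By (16), $y$ becomes positive again before $t+b+6$. Its first zero after $t+4$ is a restart.

At time $t+2+s_g$, equation (12) gives
$$U\ge-C\gamma-x=a\,u(g)-b/\theta-o(1).$$
This is (21). The sequence of restarts was arbitrary, so the conclusions are uniform. ∎

Suppose that the right side of (21) is at least a constant $\delta'>0$ at all late restarts. Then the utilization is at most

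$$1-\frac{\delta'}{(b+6)C}=1-\frac{\delta'\theta}{b(b+6)}\,\gamma.\tag{22}$$

These loads are admissible for $\gamma$ small, because $p_{max}C^2\to\infty$.

### 5.2 The constants cannot be improved

**Theorem 3.** *Fix $\beta>0$ and tune RED by (2).*

1. *If $\theta>\theta_2$, there are positive constants $b,\Lambda,\delta,\gamma_0$ with the following property. Let $\gamma<\gamma_0$, $C=b/(\epsilon T^2)$ and $\Lambda CT\le W_{max}\le\infty$. Then the load is admissible, and from every quiet state the utilization is at most $1-\delta\gamma$.*
2. *If $\theta>\theta_1$ and $W_{max}=\infty$, then for all small $\gamma$ there are an admissible load and a quiet state for which the queue empties.*

*Proof.* For statement 1, take $b=\alpha^2g_*$ if $\theta\le4$. Then
$$u(b/\alpha^2)=c_*g_*=b/\theta_2>b/\theta.$$
If $\theta>4$, take $b=3\theta$. Then $u(b/\alpha^2)>b/(2\alpha^2)\ge b/4>b/\theta$. Lemma 9 applies to either choice.

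By lemma 5 and $M\le F/W$, we can make $\sup M$ and $\limsup_{t\to\infty}|\rho(t)-2/\alpha^2|$ arbitrarily small by taking $\Lambda$ large and $\gamma_0$ small. The right side of (21) then exceeds a positive constant at all late restarts, and (22) applies.

For statement 2 we may assume $\theta\le4$, by statement 1. Take $b=3g_*/2$, $y(0)=-1$, and $D(0)$ uniform on $[0,2F(0)]$. This state is quiet, and $F_2(0)=\frac43F(0)^2$. The first restart occurs at time $1+o(1)$, when $\rho=\frac43+o(1)$ by (17). The right side of (21) tends to
$$u(g_*)-b/\theta=b/\theta_1-b/\theta>0.\qquad∎$$

At either threshold the critical load has $C\cdot Min_{th}=u(g_*)\approx6.5$. That is, $Min_{th}$ holds about six and a half packets per user.

### 5.3 RED working worse than a drop-tail

**Theorem 4.** *Fix $\beta>0$ and $\theta>4(1+1/\beta)$. There is $\delta>0$ such that, for all small $\gamma$, some admissible load and some finite $W_{max}$ have the following property. From every quiet state, RED tuned by (2) has utilization at most $1-\delta\gamma$. From the same state, drop-tail with the same buffer loses no packet, keeps the link busy, and reaches a constant queue in finite time.*

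*Proof.* Choose $0<\beta'<\beta$ with $\theta\beta'/(1+\beta')>4$. Take $\epsilon C=b=3\theta$ and $W=C(1+\beta')$.

Under RED, $1-M\ge\beta'/(1+\beta')-o(1)$ and $u(b\rho/2)\ge b/4-o(1)$. The right side of (21) is thus at least
$$b\Big(\frac{\beta'}{4(1+\beta')}-\frac1\theta\Big)-o(1),$$
and (22) applies.

Under drop-tail, $K=0$ while $Q<\beta$. Then $CQ'=F'\ge0$ and $F=C(1+Q)\le W$, so $0<Q\le\beta'<\beta$ forever. Every window reaches $W$ within $W$ rounds, and from then on $Q=\beta'$. ∎

## 6 Conclusion

For small $\gamma$, and for admissible loads and states, full utilization does not require the factor $1/W_{max}$ in (1). It is enough to take
$$p_{max}=\theta\,\gamma(\beta-\gamma)\qquad\text{with }\theta<\theta_1\text{ fixed}.$$
No rule valid for all these loads and all windows can take $\theta>\theta_2$.

The steeper slope widens the working range. A fixed point satisfies $K\ge3(1-F/W)/(2F^2)$. Under (1) we have $p_{max}<\alpha^2/W$, so RED saturates before the mean window falls below order $\sqrt W$. Condition (9) allows mean windows down to a constant independent of $W$. Relative to the onset of congestion, the number of users supported grows from $O(\sqrt W)$ to order $W$, for fixed $\beta,\gamma,\theta$. The price is a queue that may oscillate.

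## 7 Related Works

### 7.1 TCP modeling

The mean field model is due to Baccelli, McDonald and Reynier [1, 11], and the version used here to Reynier [12]. The integral relation (11) between window and sending rate is also the basis of the ACK-clocking model of Jacobsson et al. [8].

Dumas, Guillemin and Robert [5] studied the stationary window law. Convergence to it under a constant loss rate is treated by Chafaï, Malrieu and Paroux [4] and by Bardet et al. [3]. Lemma 3 concerns a different, nonlinear evolution, in which the mean is prescribed and the loss rate depends on the distribution.

### 7.2 Stability and oscillations

Hollot et al. [7] and Low et al. [9] give linear stability conditions for RED. Manjunath and Raina [10] study the Hopf bifurcation that follows the loss of stability for Compound TCP.

The idea that an unstable congestion controller can still perform well is not new. Shakkottai, Srikant and Meyn [13] bound the rates of delayed controllers outside their stability region. The closest work is that of Wang, Cai, Liu and Shen [14], who bound the windows and the queue of an AIMD/RED fluid model under the name of practical stability. To our knowledge, a load-independent slope threshold with a matching example has not been obtained before.

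Steps 1 and 2 of lemma 7 follow the classical argument behind the 3/2 stability theorems of Wright [15] and Yorke [16]. Step 3 is what gives the exact depth.

### 7.3 Buffer sizing

Appenzeller, Keslassy and McKeown [2] size a buffer so that it absorbs the statistical fluctuations of desynchronized users. Those fluctuations vanish in the mean field limit. The reserve $Min_{th}$ computed here absorbs a collective oscillation, which does not vanish.

## 8 Further Works

Our proofs use compactness and give no numerical value of $\gamma_0$. An explicit value would be needed to certify a particular router, as would a comparison with packet-level dynamics.

For long-run utilization uniformly over all $W_{max}$, theorems 1 and 3 place the best constant in $[\theta_1,\theta_2]$. We expect it to be $\theta_2$, and a version of lemma 3 with an atom at $W_{max}$ would be the main step toward a proof. Queue averaging and mixed latencies are not covered here.
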